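# Precision and Complexity of Bounded ε-Reach Set Computation for Linear Hybrid Automata with a Random Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mitra and Kumar showed that the reach set of a *Deterministic and Transversal Linear Hybrid Automaton (DTLHA)*, up to time $T$ and $N$ discrete transitions, can be approximated within any $\epsilon$. We determine the cost of this computation when the initial state is uniformly distributed in a box, the data are rational, and $N$, $1/\epsilon$ and the normalized time bound are written in unary. Under randomized polynomial-time reductions, the problem is equivalent to PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. The upper bound holds for arbitrary affine dynamics and needs no number-theoretic hypothesis. The lower bound, in unbounded dimension, holds for $\epsilon=1/8$ and every initial state in a unit cube, even when the invariant sets are parallel slabs crossed in a fixed order. We also show that the initial states with a transversality constant below $\eta$ have volume $O(\eta^{2^{1-N}})$, and that this exponent is optimal in the plane. If all transitions share a given transversality constant, the problem with a random initial state is solvable in polynomial time.

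## I. Introduction

Hybrid automata model systems whose continuous dynamics change at discrete events, and their safety is usually verified by enclosing the set of reachable states. Exact reachability is undecidable even for simple dynamics [2]. Kim, Mitra and Kumar [1] identified a class with affine dynamics, the DTLHA, for which the bounded reach set from an initial state can be enclosed with any error $\epsilon$. Their method propagates a ball of radius $\delta$ around the initial state, with numerical error $\rho$. They show that sufficiently small parameters exist, but do not bound them or the running time.

We ask what deterministic and transversal behavior gives quantitatively. An initial state can be placed arbitrarily close to a degenerate one on purpose, so we ask the question for a *random* initial state. One might expect such a state to stay far enough from degeneracy that polynomially many digits suffice. This is true of the initial state itself, but false of the computation that follows it.

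### A. Related Work

Computability of hybrid evolutions is studied in [3], and convergence of their simulation in [4]. Whether an affine flow meets a hyperplane in bounded time was shown to be decidable in [5], assuming Schanuel's conjecture. Complexity results are known for different bounded reachability problems: for automata with numerically relaxed constraints [6], for rectangular automata with nonnegative rates [7], and for piecewise affine maps in discrete time [8]. They do not bound the cost of an $\epsilon$-reach set of a DTLHA. The closest result in spirit is [9], which uses preservation of volume to simulate certain Hamiltonian systems in polynomial time on average. Transitions of a DTLHA can compress volume without bound, and this changes the answer.

PosSLP was introduced in [10], where it is shown to capture unit-cost rational arithmetic and to lie in the counting hierarchy. No polynomial-time algorithm for it is known; see [11] for conditional hardness.

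We borrow several ideas. Amplifying a tiny circuit value to prove hardness of approximation appears in [12]. Saltation matrices and the square-root behavior near a tangency are classical [13]. Event detection by roots of Taylor polynomials is used in [14]. Pfaffian bounds were applied to hybrid systems in [15], and Lemma 3 is a form of Vitushkin's covering argument [16].

### B. Challenges and Contributions

There are three difficulties. The switching states are transcendental, so algebraic separation bounds do not apply. Events must be located to exponentially many digits with polynomially many operations. Finally, a hardness proof must carry out very precise arithmetic from an initial state that it does not control.

Our contributions are the following. Here $s$ is the size of the instance, defined in Section II.

1. Outside a set of initial states of volume $2^{-b}$, a radius $\delta=\epsilon\,2^{-\mathrm{poly}(s,b)}$ keeps all reach sets within $\epsilon$ of the true one, and all transversality constants are at least $2^{-2^N\mathrm{poly}(s,b)}$ (Theorem 1). The double exponential is necessary (Propositions 1 and 2).
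2. We give an algorithm that never returns a wrong answer, and whose number of arithmetic operations is polynomial in the double logarithm of the inverse distance to degeneracy (Theorem 2).
3. In unbounded dimension, computing a $1/8$-reach set is PosSLP-hard from every initial state of a unit cube (Theorem 3). Together these results give the equivalence with PosSLP for a random initial state (Theorem 4).

We do not bound the running time needed to succeed from the worst initial state.

Section II fixes the model. Section III bounds the required precision, Section IV gives the algorithm, and Section V proves hardness. Section VI presents two planar examples, and Section VII concludes.

## II. Preliminaries

We use the $\ell_\infty$-norm, its closed balls $\mathcal B_r(x)$ and its Hausdorff distance $d_H$.

**Definition 1** ([1]). A *Linear Hybrid Automaton (LHA)* has a state space $\mathcal X\subset\mathbb R^n$ that is a finite union of full-dimensional convex polytopes, called cells, with disjoint interiors. Each cell belongs to a location, and the cells of a location form its invariant set. In location $l$ the state obeys $\dot x=f_l(x):=A_lx+u_l$, and there are no resets. A transition from $l$ to $l'$ is *deterministic* if $l'$ is the only possible successor. It is *transversal* if the outward normal components of $f_l$ and $f_{l'}$ are both at least some positive *transversality constant*. The LHA is a *DTLHA* for $(x_0,T,N)$ if both properties hold along the execution from $x_0$ up to time $T$ or the $N$-th transition, whichever comes first.

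All data are rational. In Sections III and IV we assume

$$\mathcal X\subseteq[-1,1]^n,\qquad \|A_l\|+\|u_l\|\le \frac1{2n},\qquad T\in\{1,2,\dots\}.\tag{1}$$

To arrange this, let $\bar x=\max_{\mathcal X}\|x\|$ and $\bar v=\max_l(\|A_l\|\bar x+\|u_l\|)$. Divide the states and $\epsilon$ by $\bar x$, and change the unit of time so that $T$ becomes $\lceil 2nT\bar v/\bar x\rceil$.

The *size* $s$ is the bit length of the normalized data plus $N+T$. The letter $K$ denotes a factor $2^{s^c}$, where the absolute constant $c$ may change from line to line. We write $\varphi_l(t,x)$ for the flow of $f_l$. By (1), it is $e^{|t|/2}$-Lipschitz in $x$, and $\|f_l\|$ is at most $1/2$ on $\mathcal X$ and at most $1$ on $[-2,2]^n$.

The *walls* $H_j=\{g_j=0\}$, $1\le j\le m$, are the distinct hyperplanes spanned by facets of cells. Each $g_j$ is affine, with gradient $c_j$ and $\|c_j\|_1=1$. A *chamber* is a component of the complement of the walls. It lies in one cell or outside $\mathcal X$, and its sign vector determines which.

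The normal speed is $v_{j,l}(x):=\langle c_j,f_l(x)\rangle$. We call $H_j$ *invariant* for $l$ if $v_{j,l}=\lambda g_j$ for a constant $\lambda$. In that case $|\lambda|\le1/2$ and $g_j(\varphi_l(t,x))=e^{\lambda t}g_j(x)$.

**Definition 2.** The *critical pairs* of affine functions of $(t,x)$ are

- $(g_i,g_j)$ for $i\ne j$;
- $(g_j,v_{j,l})$ when $H_j$ is not invariant for $l$;
- $(g_j,t)$ and $(g_j,t-T)$.

Let $\mu(t,x)$ be the minimum of $\max\{|\psi(t,x)|,|\psi'(t,x)|\}$ over the critical pairs $(\psi,\psi')$.

All these functions, and hence $\mu$, are 1-Lipschitz in $(t,x)$.

**Definition 3.** The *execution* $x(\cdot)$ from $x_0\in\mathcal X$ follows the field of its current chamber. It stops as *degenerate* if $\mu(t,x(t))=0$, and otherwise stops as *complete* at time $T$.

Suppose that in location $l$ it meets $H_j$ with $\mu>0$. Then it meets no other wall there. Also $v_{j,l}\neq0$, because an invariant wall cannot be reached. So exactly one chamber lies ahead.

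- If that chamber belongs to a location $l'$ and $v_{j,l}v_{j,l'}>0$, the execution continues in $l'$. When $l'\ne l$ this is a deterministic and transversal transition. The execution stops as *complete* at the $N$-th transition.
- Otherwise it stops as *blocked*.

Let $t_f$ be the stopping time. The *clearance* of $x_0$ is $\kappa(x_0):=\min_{0\le t\le t_f}\mu(t,x(t))$.

By Lemma 1 below, an execution meets walls finitely often. If it is complete, the LHA is a DTLHA for $(x_0,T,N)$, with transversality constant $\kappa(x_0)$. If it is blocked, it has no transversal continuation in $\mathcal X$. Theorem 1 implies that the degenerate initial states form a null set.

We call an LHA *$\Lambda$-bounded*, where $\Lambda\ge1$, if $|v_{j,l}|\le\Lambda|v_{j,l'}|$ at every transition $l\to l'$ of every execution. This holds with $\Lambda=1$ for a continuous vector field, and with $\Lambda=1/\epsilon_0$ if all transitions share a transversality constant $\epsilon_0$.

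**Definition 4.** Let $\mathcal R(x_0):=x([0,t_f])$. A *bounded $\epsilon$-reach set* is a set $S\supseteq\mathcal R(x_0)$ with $d_H(S,\mathcal R(x_0))\le\epsilon$. It is output as a finite union of polytopes with rational vertices.

PosSLP asks whether the integer computed from $1$ by a straight-line program over $+,-,\times$ is positive. An *operation* means an exact rational $+,-,\times,\div$ or comparison. Polynomially many operations can be simulated in polynomial time with a PosSLP oracle [10]. We use three further published results.

**Fact 1** ([17], [18, Cor. 3.3]). Let $y_1,\dots,y_r$ be analytic on $\mathbb R^q$. Suppose each first partial derivative of $y_i$ is a polynomial of degree at most $d$ in the variables and $y_1,\dots,y_i$. Then the common zero set of finitely many polynomials of degree at most $d$ in the variables and $y_1,\dots,y_r$ has at most $2^{r^2+1}(4qd)^{q+r}$ components.

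**Fact 2** ([19]). If all zeros of a polynomial of degree $d$ have modulus at most $2$, they can be approximated within $\nu\le1/4$, with multiplicity, by $\mathrm{poly}(d,\log\log(1/\nu))$ operations.

**Fact 3** ([20], [21]). On $[-1,1]$, the functions $\exp$, $\sin$ and $\cos$ can be evaluated within $\nu\le1/4$ by $\mathrm{poly}(\log\log(1/\nu))$ operations.

## III. Clearance of a Random Execution

In this section we bound the volume of the initial states that have small clearance or are close to such a state.

### A. Affine Functions along a Trajectory

We first show that an affine function of the state cannot be small at many separated times.

**Lemma 1.** *Let $F(t)=g(\varphi_l(t,x))$ with $g$ affine, and let $M(t)=\max_{0\le i\le n}|F^{(i)}(t)|$.*

*(i) $|F^{(i)}(t)|\le M(t)$ for all $i\ge0$, and $M(t')\le e^{|t'-t|}M(t)$.*

*(ii) If $n+1$ points of $[t,t+1/4]$ are pairwise at least $\lambda>0$ apart, then $|F|\ge\frac12M(t)(\lambda/2)^n$ at one of them. In particular, if $F\not\equiv0$, it has at most $4nT$ zeros in $[0,T]$.*

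*Proof.* By the Cayley–Hamilton theorem, $F'$ solves the linear differential equation whose characteristic polynomial is that of $A_l$. The moduli of its nonleading coefficients sum to at most $(1+1/(2n))^n-1<1$. Induction gives the first claim of (i), and Gronwall's inequality gives the second.

For (ii), choose $r\le n$ with $|F^{(r)}(t)|=M(t)$. On the interval, $|F^{(r)}|\ge(2-e^{1/4})M(t)\ge M(t)/2$. The divided difference of $F$ at $r+1$ of the points therefore has modulus at least $M(t)/(2\,r!)$. Its explicit formula bounds it by $2^r/(\lambda^rr!)$ times the largest value of $|F|$ at those points. Since $\lambda\le1/4$, the claim follows. ∎

### B. Volume of Nearly Degenerate Paths

It is convenient to drop the requirement that a path respect the invariant sets. A *pattern* $\pi$ consists of

- an integer $0\le k<N$, locations $l_0,\dots,l_k$ and wall indices $j_1,\dots,j_k$;
- numbers $\Lambda_1,\dots,\Lambda_k\ge1$ and $\eta\in[0,1]$;
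- a pair $(\psi,\psi')$ that is critical or has the form $(g_j,t-t^*)$ with $t^*\in[0,T]$.

Given $x_0$ and times $0=\tau_0\le\dots\le\tau_k\le t\le T$, put

$$x_i=\varphi_{l_{i-1}}(\tau_i-\tau_{i-1},x_{i-1}),\qquad y=\varphi_{l_k}(t-\tau_k,x_k).$$

Let $a_i=v_{j_i,l_{i-1}}(x_i)$ and $b_i=v_{j_i,l_i}(x_i)$ be the incoming and outgoing speeds. Let $E_\pi$ be the set of $x_0\in[-1,1]^n$ for which some choice of times satisfies

$$g_{j_i}(x_i)=0,\quad 0<|a_i|\le\Lambda_i|b_i|\quad(1\le i\le k),\qquad \|y\|\le1,\quad|\psi(t,y)|,|\psi'(t,y)|\le\eta.\tag{2}$$

This set is $\sigma$-compact.

**Lemma 2.** *(i) $\operatorname{vol}E_\pi\le K\eta\,\Lambda_1\cdots\Lambda_k$.*

*(ii) Every affine subspace meets $E_\pi$ in at most $K$ components.*

*Proof.* (i) The set grows with $\eta$, so we may assume $\eta>0$. Let $U$ be the subset of $[0,T+1]\times[-2,2]^n$ on which $|\psi|,|\psi'|\le2\eta$. We claim that $\operatorname{vol}U\le K\eta^2$.

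If the gradients of $\psi$ and $\psi'$ are independent, they have a $2\times2$ minor of modulus at least $1/K$, and the claim follows. Otherwise $\psi'-\lambda\psi$ is a nonzero rational constant for some $|\lambda|\le1$, and its modulus is at least $1/K$. Then $U$ is empty unless $\eta\ge1/K$, in which case the claim is trivial.

Since $a_i\ne0$, the equations in (2) locally determine $\tau_1,\dots,\tau_k$ as smooth functions of $x_0$. We can thus split $E_\pi$ into countably many disjoint Borel sets, on each of which one smooth branch supplies times satisfying (2). Using these branches, define

$$\Psi(t,x_0)=\bigl(t,\varphi_{l_k}(t-\tau_k,x_k)\bigr),\qquad x_0\in E_\pi,\quad\tau_k\le t\le T+1.$$

Differentiating $g_{j_i}(x_i)=0$ shows that the derivative of the second component in $x_0$ is a product of flow matrices and the saltation matrices

$$I+\bigl(f_{l_i}(x_i)-f_{l_{i-1}}(x_i)\bigr)c_{j_i}^{\top}/a_i.$$

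The latter have determinants $b_i/a_i$. Since $|\operatorname{tr}A_l|\le1/2$,

$$|\det D\Psi|\ge e^{-(T+1)/2}/(\Lambda_1\cdots\Lambda_k).$$

A point $(t,y)$ has at most $(4nT)^k$ preimages. Indeed, $\tau_k$ is a simple zero of $\tau\mapsto g_{j_k}(\varphi_{l_k}(\tau-t,y))$, so Lemma 1 leaves at most $4nT$ choices for it. Each choice determines $x_k$, and we continue backwards.

Finally, if $t$ is as in (2), then $\Psi(t',x_0)\in U$ for all $t'\in[t,t+\eta]$. The area formula gives

$$\eta\operatorname{vol}E_\pi\cdot\frac{e^{-(T+1)/2}}{\Lambda_1\cdots\Lambda_k}\le(4nT)^kK\eta^2.$$

(ii) Write the $k+1$ durations as $\Delta_i=(T+1)\bigl(1-(1+\vartheta_i^2)^{-1}\bigr)$ with $\vartheta_i\in\mathbb R$. For each $i$ take the function $(1+\vartheta_i^2)^{-1}$. For each eigenvalue of $A_{l_i}$, with real part $\alpha$ and imaginary part $\omega$, also take

$$e^{\alpha\Delta_i},\qquad\tan\frac{\omega\Delta_i}{2T},\qquad\cos^2\frac{\omega\Delta_i}{2T}.$$

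The angles have modulus at most $1/2$, so these $O(nN)$ functions satisfy the hypothesis of Fact 1 with bounded degree. The entries of $\varphi_{l_i}(\Delta_i,x)$ are polynomials of degree $O(n+T)$ in them and in $x$.

Treat all the states as variables. Replace each inequality $P\ge0$ by $P=\xi^2$, and each condition $a_i\ne0$ by $a_i\xi=1$, with a new variable $\xi$ each time. Add the equations of the subspace. By Fact 1 the solution set has at most $K$ components, and so does its projection to $x_0$. ∎

### C. Neighborhood of the Nearly Degenerate States

The bound on components lets us pass from a set to its neighborhood without any bound on the derivative of the hybrid flow.

**Lemma 3.** *Let $E\subseteq[-1,1]^n$ be $\sigma$-compact and meet each affine subspace in at most $B$ components. For $0<\delta\le1$,*

$$\operatorname{vol}(E+\mathcal B_\delta(0))\le6^n\operatorname{vol}E+36^nB\delta.$$

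*Proof.* By averaging, some translate of the grid $\delta\mathbb Z^n$ has at most $\delta^{-n}\operatorname{vol}E$ vertices in $E$. For each closed grid cube that meets $E$, choose a face $F$ of least dimension that meets $E$.

If $F$ is not a vertex, then $E$ misses its relative boundary. Its relative interior therefore contains a whole component of $E\cap\operatorname{aff}F$. At most $2^n(3/\delta)^{n-1}$ grid subspaces of positive dimension meet $[-1,1]^n$, and each is the affine hull of at most $B$ such faces.

A face belongs to at most $2^n$ cubes, and the $\delta$-neighborhood of a cube has volume $(3\delta)^n$. Multiplying these bounds gives the result. ∎

We can now state the main result of this section.

**Theorem 1.** *For an LHA satisfying (1) and $p,\delta,\epsilon\in(0,1]$, there is a set $Z$ with $\operatorname{vol}Z\le K(p+\delta/\epsilon)$ such that the following holds. If $x_0\in\mathcal X\setminus Z$, then $\mathcal B_\delta(x_0)\subseteq\mathcal X$, and for every $x\in\mathcal B_\delta(x_0)$:*

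*(i) $\kappa(x)\ge p^{2^{N-1}}$;*

*(ii) the executions from $x$ and $x_0$ visit the same sequence of locations and stop for the same reason;*

*(iii) $d_H(\mathcal R(x),\mathcal R(x_0))\le\epsilon$.*

*If the LHA is $\Lambda$-bounded, the same holds with $\kappa(x)\ge p\Lambda^{-N}$ in (i).*

*Proof.* Put $\eta_k=p^{2^k}$. Let $E$ be the union of the sets $E_\pi$ over all patterns with a critical pair, $\Lambda_i=1/\eta_{i-1}$ and $\eta=\eta_k$. There are at most $K$ such patterns. Since $\eta_k/(\eta_0\cdots\eta_{k-1})=p$, each $E_\pi$ has volume at most $Kp$.

Cut an execution at its transitions into closed segments, numbered from $0$ to at most $N-1$. Suppose $k$ is the first index for which $\mu<\eta_k$ somewhere on segment $k$. For $i\le k$, transition $i$ lies on segment $i-1$, and its wall is not invariant for the new location. Hence $|b_i|\ge\eta_{i-1}$, while $0<|a_i|\le1$. Thus (2) holds and the initial state lies in $E$.

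Consequently, from any state in $\mathcal X\setminus E$, we have $\mu\ge\eta_k$ on segment $k$ for every $k$. Note also that $E$ contains every point of $\mathcal X$ that lies on a wall.

Put $\epsilon'=\epsilon/(2e^T(N+1))$. Let $E'$ be the union of the sets $E_\pi$ with the same $\Lambda_i$, with $\eta=0$, and with pairs $(g_j,t-t^*)$ for $t^*\in\epsilon'\mathbb Z\cap[0,T]$. These are at most $K/\epsilon$ null sets. By Lemmas 2 and 3,

$$Z:=(E\cup E')+\mathcal B_\delta(0)$$

has the stated volume. We may assume $\delta\le\epsilon/(2e^T)$, since otherwise $Z=\mathcal X$ will do.

Let $x_0\in\mathcal X\setminus Z$. Its ball misses $\partial\mathcal X$, so it lies in $\mathcal X$, and (i) holds.

An execution with positive clearance meets walls one at a time, transversally, and not at time $0$ or $T$. At each meeting, the next normal speed is either nonzero or identically zero on the wall. By the implicit function theorem, the sequence of meetings and the reason for stopping are locally constant, and the meeting times are continuous. The ball is connected, so (ii) follows.

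No meeting time lies in $\epsilon'\mathbb Z$, so each varies by less than $\epsilon'$ over the ball. Two executions from the ball are therefore in different locations for a total time of at most $N\epsilon'$, and their stopping times differ by at most $\epsilon'$. Gronwall's inequality bounds their Hausdorff distance by $e^T(\delta+(N+1)\epsilon')\le\epsilon$.

For a $\Lambda$-bounded LHA, use $\Lambda_i=\Lambda$ and $\eta_k=p\Lambda^{-N}$ instead. ∎

Letting $\delta\to0$ gives, for $0<\eta\le1$,

$$\operatorname{vol}\{x_0\in\mathcal X:\kappa(x_0)<\eta\}\le K\eta^{2^{1-N}}.\tag{3}$$

## IV. Computing a Bounded ε-Reach Set with Small Clearance

Theorem 1 only guarantees a doubly exponentially small clearance $\eta$. We therefore need an algorithm whose number of operations depends on $\eta$ through $\log\log(1/\eta)$.

### A. Evaluation of the Flow

**Lemma 4.** *For rational $t\in[0,T]$, $z\in[-2,2]^n$ and $0<\rho\le1/4$, the state $\varphi_l(t,z)$ can be computed within $\rho$ by $\mathrm{poly}(n,T,\log\log(1/\rho))$ operations.*

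*Proof.* Let $B=\frac tT\begin{pmatrix}A_l&u_l\\0&0\end{pmatrix}$, so $\|B\|\le1/2$. Approximate the zeros of its characteristic polynomial $\chi$ within a small $\nu$, using Fact 2. Sort the approximations by real part and add $0,\nu,\dots,n\nu$ to them. This gives nodes $\zeta_0,\dots,\zeta_n$ in the unit disc that are pairwise at least $\nu$ apart and within $(n+1)\nu$ of the respective eigenvalues.

Let $\omega(\zeta)=\prod_i(\zeta-\zeta_i)$, and let $P$ interpolate $\exp$ at the nodes. Hermite's formula gives

$$e^B-P(B)=\frac{\omega(B)}{2\pi\mathrm i}\oint_{|\zeta|=2}\frac{e^\zeta}{\omega(\zeta)}(\zeta I-B)^{-1}d\zeta.$$

Since $\chi(B)=0$, we have $\|\omega(B)\|\le(n+1)^22^n\nu$. Hence $\|e^B-P(B)\|\le2^{O(n)}\nu$.

Evaluate $P(B)$ by Lagrange's formula, with each $e^{\zeta_i}$ computed within $\nu^{n+1}$ by Fact 3. This adds an error of $2^{O(n)}\nu$. Take the real part, raise it to the power $T$ and apply it to $(z,1)$. The total error is $2^{O(n+T)}\nu$, and we choose $\nu$ accordingly. ∎

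### B. Detection of a Wall

The next lemma chooses each sampling period from a polynomial lower bound. It assumes nothing about the multiplicity or separation of zeros.

**Lemma 5.** *Let $g=\pm g_j$. Let $z\in[-1,1]^n$, $\theta\in(0,1/4]$ and $T'\in(0,T]$ be rational, with $g(z)\ge\theta$. With $\mathrm{poly}(n,T,\log\log(1/\theta))$ operations one can find $t\in[0,T']$ such that $g(\varphi_l(\cdot,z))\ge\theta$ on $[0,t]$, and either $t=T'$ or $g(\varphi_l(t,z))\le2\theta$.*

*Proof.* Let $F(t)=g(\varphi_l(t,z))-\theta$, and let $M$ be as in Lemma 1. Then $M\le W:=3^{T+1}$ on $[0,T]$. Put $d=3n$ and $\nu=\theta/(100W)$. Cut $[0,T']$ at the multiples of $1/4$ into *windows*. Starting from $t=0$, we advance while keeping $F\ge0$ on $[0,t]$.

*One step.* By Lemma 4, compute $y_i$ within $\theta/100$ of $F^{(i)}(t)$ for $0\le i<d$. Stop if $t=T'$ or $y_0\le\theta/2$; the conclusion then holds.

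Otherwise $F(t)\ge0.49\,\theta$, and $\hat M:=\max_{i\le n}|y_i|$ satisfies $|\hat M-M(t)|\le\hat M/50$. Define

$$q(h)=\sum_{i<d}\frac{y_ih^i}{i!}-\hat Mh^d-\frac\theta{50}.$$

By Taylor's theorem and Lemma 1(i),

$$q(h)\le F(t+h)\le q(h)+2\hat Mh^d+\theta/25\qquad(0\le h\le1/4).\tag{4}$$

We have $q(0)>0$. All coefficients of $q$ have modulus at most $\hat M$, so its zeros have modulus at most $2$.

If a Sturm test shows that $q$ has no zero before the end of the window, advance to that end. Otherwise let $h^*$ be the first positive zero, and advance by some $h\ge0$ in $[h^*-\nu,h^*]$. To find $h$, approximate all zeros within $\nu/2$ and subtract $\nu/2$ from their real parts. Among these numbers and $0$, take the largest $h\ge0$ such that $q$ has no zero in $[0,h)$. By (4), $F$ stays nonnegative.

*Number of steps.* Call a step of the second kind *full* if the procedure does not stop at its endpoint. A window contains at most two steps that are not full. For a full step, (4) and $|F'|\le W$ give

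$$0.49\,\theta\le F(t+h)\le2\hat M(h^*)^d+\theta/20.$$

It follows that $F(t+h)\le3\hat M(h^*)^d$ and $h^*\ge\theta/(7W)>2\nu$. Hence $h\ge h^*/2\ge\nu$. With $M_0$ the value of $M$ at the start of the window, we obtain

$$0\le F(t+h)\le4M_0(2h)^{3n}.\tag{5}$$

Suppose $n+1$ full steps in one window have lengths in $[\lambda^2,\lambda]$. Their endpoints are pairwise at least $\lambda^2$ apart. Lemma 1(ii) and (5) give

$$\tfrac12M_0(\lambda^2/2)^n\le4M_0(2\lambda)^{3n},$$

that is, $(16\lambda)^n\ge1/8$. This is false for $\lambda\le2^{-8}$.

The range $[\nu,2^{-8}]$ is covered by $O(\log\log(1/\nu))$ such intervals $[\lambda^2,\lambda]$. At most $64$ steps in a window are longer than $2^{-8}$. So there are $O(nT\log\log(1/\nu))$ steps in all. ∎

### C. Algorithm for a Bounded ε-Reach Set

By Lemma 1, an execution meets walls at most $J:=4nmTN$ times. The algorithm handles one meeting in each round.

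**Algorithm 1.** The input is a rational $x_0\in\mathcal X$, a rational $\epsilon\in(0,1]$, and an integer $r\ge0$ with $\eta:=2^{-2^r}\le\epsilon$. Put $\Gamma=100\cdot4^T/\eta$ and $\theta_i=\Gamma^{\,i-J-3}$.

If $\mu(0,x_0)<\eta/2$, return `error`. Otherwise set $t=0$, $z=x_0$ and $\sigma_j=\operatorname{sign}g_j(x_0)$, and let $l$ be the location of $x_0$. For $i=0,1,\dots$, perform the following round with $\theta=\theta_i$.

1. Apply Lemma 5 to each $\sigma_jg_j$, with $T'=T-t$. Let $\Delta$ be the smallest time returned, and let $j$ be its wall.
2. For $\tau=\Delta$ and each multiple $\tau$ of $\epsilon/2$ in $[0,\Delta]$, find by bisection a dyadic point $\xi$ within $\epsilon/8$ of $\varphi_l(\tau,z)$, and output $\mathcal B_{\epsilon/2}(\xi)$. If $\Delta=T-t$, return `complete`.
3. Put $t'=t+\Delta$ and compute $y$ within $\theta/2$ of $\varphi_l(\Delta,z)$. If $\mu(t',y)<\eta/2$, return `error`.
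4. Consider the chamber obtained by reversing $\sigma_j$. Return `blocked` if it is outside $\mathcal X$, if $H_j$ is invariant for its location $l'$, or if $\sigma_jv_{j,l'}(y)>0$. If $l'\ne l$, count a transition, and return `complete` if it is the $N$-th.
5. Compute a new $z$ within $\theta$ of $\varphi_{l'}(\eta/8,y)$. Set $t=t'+\eta/8$ and $l=l'$, and reverse $\sigma_j$.

**Theorem 2.** *For every LHA satisfying (1) and every input of Algorithm 1:*

*(i) unless it returns `error`, it reports the outcome of the execution correctly, and its cubes form a bounded $\epsilon$-reach set;*

*(ii) it does not return `error` if $\kappa(x_0)\ge\eta$;*

*(iii) it uses $\mathrm{poly}(s,r,1/\epsilon)$ operations. It can also be run in ordinary time polynomial in $s$, $2^r$, $1/\epsilon$ and the input length.*

*Proof.* We show that at the start of round $i$ the execution has not stopped by time $t$, has met walls exactly $i$ times, has had its transitions counted correctly, and satisfies

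$$\|x(t)-z\|\le4^{-T}\theta_i,\qquad\sigma_kg_k(x(t))\ge\eta^2/100\quad\text{for all }k.\tag{6}$$

The initial test gives this for $i=0$, and that test is passed if $\kappa(x_0)\ge\eta$. Assume it for $i$. Then $i\le J$, so $\theta\le\Gamma^{-3}=10^{-6}64^{-T}\eta^3$. In particular, $z$ lies in the same chamber as $x(t)$, and Lemma 5 applies.

*Before the wall.* The flows from $z$ and $x(t)$ stay within $\theta/2$ of each other for time $T$. Hence the execution stays in its chamber on $[t,t+\Delta]$. This justifies the return in Step 2. In Step 3,

$$\|y-x(t')\|\le\theta,\qquad0<\sigma_jg_j(x(t'))\le3\theta.$$

If $\kappa(x_0)\ge\eta$, then $\mu(t',y)\ge\eta-\theta$ and the test is passed.

*At the wall.* Suppose the test is passed, and put $\mathcal B=\mathcal B_{\eta/4}(y)$. Since $|g_j(y)|\le4\theta<\eta/2$, the other member of every critical pair containing $g_j$ has modulus at least $\eta/2$ at $(t',y)$. Thus $T-t'\ge\eta/2$. Moreover, the following functions have constant sign and modulus at least $\eta/4$ on $\mathcal B$: each $g_k$ with $k\ne j$, and each $v_{j,l^*}$ for which $H_j$ is not invariant.

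The wall $H_j$ is not invariant for $l$, since otherwise $\sigma_jg_j(x(t'))\ge e^{-T/2}\eta^2/100>3\theta$. By (6) and the speed bound, $\Delta\ge\eta^2/100$, and the execution lies in $\mathcal B$ during $[t'-\eta^2/100,t']$. If $\sigma_jv_{j,l}$ were positive on $\mathcal B$, we would get $\sigma_jg_j(x(t'))\ge\eta^3/400>3\theta$. So $\sigma_jv_{j,l}\le-\eta/4$ on $\mathcal B$.

The execution therefore meets $H_j$, and no other wall, at a time $\tau$ with

$$0<\tau-t'\le12\theta/\eta,\qquad\|x(\tau)-y\|\le7\theta/\eta.$$

At this point $\mu>0$, and the signs tested in Step 4 are the true ones. So Step 4 is correct.

*After the wall.* If the execution continues, it stays in $\mathcal B$ until $t'+\eta/8<T$ and leaves $H_j$ at speed at least $\eta/4$. This gives the second part of (6) for the next round. The error in the new $z$ has three parts: $12\theta/\eta$ from the switching time, $8\theta/\eta$ from the switching state, and $\theta$ from evaluation. Their sum is at most $21\theta/\eta\le4^{-T}\theta_{i+1}$. This completes the induction and proves (ii).

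*The output.* Each center $\xi$ is within $\epsilon/4$ of the true state at its sampling time. Every time in $[0,t_f]$ is within $\epsilon/2$ of a sampling time, and the speed is at most $1/2$. So the cubes cover $\mathcal R(x_0)$ and lie within $3\epsilon/4$ of it. This proves (i).

*The cost.* The number $\eta$ is obtained by $r$ squarings, and $\log\log(1/\theta_0)=O(r+\log s)$. Lemmas 4 and 5 give the first part of (iii). For the second part, keep states and times on dyadic grids with $2^r\mathrm{poly}(s)$ digits, which meets every tolerance above. Evaluate flows by their Taylor series, and find $h$ in Lemma 5 by bisection with Sturm tests. ∎

## V. Hardness of Bounded ε-Reach Set Computation

We now show that the PosSLP oracle is needed. The automaton first erases its initial state to exponentially many digits, and then evaluates a circuit. For readability we do not impose (1) in the construction.

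### A. Arithmetic with Parallel Slabs

A *slab automaton* has a coordinate $w$ and *registers* $z_1,\dots,z_G$. Its state space is $[0,N+1]\times[-6,6]^G$, and the invariant set of location $i$ is the slab $i\le w\le i+1$.

For a chosen register $z$, we write $[\alpha;\beta]$ for a slab in which $\dot w=\alpha$, $\dot z=\beta$, and the other registers are constant. The first slab and the last two are $[1;0]$. We take $T=8N+1$.

**Lemma 6.** *The following blocks of slabs act on $z$ as stated.*

*(C) The block $[2z;1],[1;-1]$ maps $z\in(0,1]$ to $c(z):=\sqrt{1+z^2}-1\in(0,z^2/2)$.*

*(Q) Let $\alpha,\beta$ be affine in the other registers, with $\alpha\ge1/8$ on entry. The slab $[\alpha;\beta]$ maps $z$ to $z+\beta/\alpha$.*

*(R) Let $p$ be a constant or another register. The block $[1;1],[2z;p-1]$ maps $z\in(0,1]$ to $\sqrt{p+2z+z^2}$, provided the radicand is positive.*

*Each slab is crossed in time at most $8$, with $z$ monotone and with $\dot w>0$ throughout, including at entry and exit.*

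*Proof.* Only a slab $[2z;\beta]$ with $\beta$ constant needs comment. There $z^2-\beta w$ is conserved. If the slab is entered with $z=a>0$ and $a^2+\beta>0$, then $z$ stays bounded away from zero and exits with the value $a'=\sqrt{a^2+\beta}$. Since $z$ is affine in time, the crossing takes time $1/(a+a')$. In both uses, $\max\{a,a'\}\ge1$. ∎

As long as the registers stay in $(-6,6)$, all transitions between these slabs are deterministic and transversal. After $R$ blocks (C), a register that started at $z\in(0,1)$ satisfies

$$0<c^R(z)\le2(z/2)^{2^R}.\tag{7}$$

### B. Reduction from PosSLP

Let a straight-line program of length $L$ compute the integer $V$. Replacing $V$ by $2V-1$, we may assume that $V\ne0$. Put $D=2^{-2^L}$.

**Lemma 7.** *In polynomial time one can construct a circuit with $G=O(L)$ gates, with values $y_1,\dots,y_G\in[-4,4]$, in which every gate is one of the following:*

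- *a quotient $\beta/\alpha$, where $\alpha\ge1/4$, and $\alpha,\beta$ are affine in earlier values, with coefficients from a fixed finite set and gradients of $\ell_1$-norm at most $4$;*
- *the square root of an earlier value that lies in $[D^8,1]$.*

*Moreover, $y_G\ge1/2$ if $V>0$, and $y_G=2^{-8}$ if $V<0$.*

*Proof.* Affine gates are quotients with $\alpha=1$. The product of $x,y\in[-1,1]$ takes three quotient gates:

$$y'=\frac1{3+x},\qquad y''=\frac y{y'},\qquad xy=y''-3y.$$

Represent each value of the program as a fraction $P/Q$, computing $P$ and $Q$ separately. Use $(1/2,1/2)$ for the constant $1$, $(PP',QQ')$ for a product, and $(PQ'\pm P'Q,QQ')$ for a sum or difference. By induction, $|P|\le1/2$ and $2^{-2^i}\le Q\le1/2$ at step $i$. The last numerator $P$ thus has the sign of $V$, and $|P|\ge D$.

Compute $D^8$ by repeated squaring of $1/2$, and then compute

$$p=\tfrac12\bigl(P+\sqrt{P^2}\bigr)+D^8.$$

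If $V>0$, then $D\le p\le1$. If $V<0$, then $p=D^8$. Finish by taking $L$ successive square roots of $p$. ∎

**Theorem 3.** *From an instance of PosSLP of length $L$ one can construct, in polynomial time, a slab automaton of dimension $O(L)$ with $N=O(L^2)$ and the following properties.*

*(i) The entries of all $A_l$ and $u_l$ come from a fixed finite set, and $A_l^3=0$.*

*(ii) For every $x_0$ in the open unit cube $(0,1)^{G+1}$, it is a DTLHA for $(x_0,T,N)$, and its locations are visited in the order $0,1,\dots,N$.*

*(iii) The answer to the instance can be read in polynomial time from any bounded $1/8$-reach set from any such $x_0$.*

*Proof.* Take one register for each gate of Lemma 7. First apply $R=L+\lceil\log_2(8G+17)\rceil$ blocks (C) to each register. By (7), all registers then lie in $(0,e_0]$, where $e_0=D^{8G+16}$.

Next process the gates in order. Apply (Q) or (R) to the register of the current gate, with the earlier registers in place of the earlier gate values. We claim that after $i$ gates the first $i$ registers are within $e_i:=e_0D^{-8i}\le D^{16}$ of $y_1,\dots,y_i$.

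Assume this for $i-1$ and write $e=e_{i-1}$.

- For a quotient, $\alpha$ and $\beta$ change by at most $4e$. The actual denominator is at least $1/8$, so (Q) applies. Since $|\beta/\alpha|\le4$, the new error is at most $8(4e+16e)+e=161e$.
- For a square root, the radicand changes by at most $4e<D^8$. It is positive, so (R) applies. The new error is at most $4eD^{-4}$.

Both bounds are at most $eD^{-8}$, which proves the claim. The registers stay in $(-6,6)$, so Lemma 6 gives (ii). The number of slabs is $O(GR)=O(L^2)$. In each slab, $\dot z$ depends only on constant registers, and no derivative depends on $w$. This gives (i).

A $1/8$-reach set contains the final state, so one of its polytopes has a vertex with $w\ge N$. This vertex is within $1/8$ of a reached state in slab $N-1$, where the registers have their final values. Its coordinate $z_G$ is therefore within $1/8+2^{-16}$ of $y_G$. It exceeds $1/4$ exactly when $V>0$. ∎

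### C. Complexity for a Random Initial State

The problem *Random-Reach* is defined as follows. The input consists of an LHA and bounds $T,N$ satisfying (1), a rational $\epsilon\in(0,1]$, an integer $b\ge2$, and a rational box $Q\subseteq\mathcal X$ of positive volume. The quantities $N,T,\lceil1/\epsilon\rceil,b$ count in unary towards the input length $\ell$. A state $x_0$ is uniformly distributed in $Q$, and the algorithm may read its binary digits. It must output a bounded $\epsilon$-reach set from $x_0$ with probability at least $1-2^{-b}$.

**Theorem 4.** *(i) Random-Reach is solvable in polynomial time with a PosSLP oracle.*

*(ii) Conversely, PosSLP is decidable with bounded error in polynomial time by one call to a solver for Random-Reach, on an LHA that is a DTLHA for every interior point of $Q$. Hence Random-Reach is solvable in randomized polynomial time if and only if $\mathrm{PosSLP}\in\mathrm{BPP}$.*

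*(iii) Without an oracle, Random-Reach is solvable in time $2^{O(N)}\mathrm{poly}(\ell)$. For a $\Lambda$-bounded LHA with $\Lambda$ given, it is solvable in time $\mathrm{poly}(\ell,\log\Lambda)$.*

*Proof.* Apply Theorem 1 with $\epsilon/3$. Choose $p$ and $\delta$ of the form $2^{-\mathrm{poly}(\ell)}$ so that $\operatorname{vol}Z\le2^{-b}\operatorname{vol}Q$. Read a dyadic point $\hat x\in\mathcal B_\delta(x_0)$. Run Algorithm 1 from $\hat x$ with accuracy $\epsilon/3$ and the least $r$ for which

$$2^{-2^r}\le\min\{p^{2^{N-1}},\epsilon/3\}.$$

Then enlarge the radius of each cube by $\epsilon/3$. If $x_0\notin Z$, Theorems 1 and 2 show that the result is a bounded $\epsilon$-reach set from $x_0$.

Since $r\le N+O(\log\ell)$, Theorem 2(iii) gives (i) and the first part of (iii). In the $\Lambda$-bounded case, use $p\Lambda^{-N}$ in place of $p^{2^{N-1}}$, so that $2^r=\mathrm{poly}(\ell,\log\Lambda)$.

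For (ii), use Theorem 3 with $Q$ the unit cube and $b=2$. Normalization changes $T$ and $1/\epsilon$ by polynomial factors. Finally, if $\mathrm{PosSLP}\in\mathrm{BPP}$, apply (i) with $b+1$ and answer the oracle queries with total error probability at most $2^{-b-1}$. ∎

## VI. Examples in the Plane

The following examples involve no complexity assumption. The first shows that (3) is sharp for one fixed automaton with four locations.

Let $\mathcal X=[-2,2]^2$, with one location for each quadrant. In the first quadrant let

$$\dot x=-1,\qquad\dot y=2(1-x).$$

Obtain the other three fields by rotating this one through multiples of $90^\circ$.

**Proposition 1.** *Let $T=N+1$, $0<x<1$ and $0<y<(1-x)^2$, and put $a=(1-x)^2-y$. This automaton is a DTLHA from $(x,y)$, and its outgoing normal speed at the $k$-th transition is $2a^{2^{k-1}}$. Consequently, for every $N$, the exponent in (3) cannot be increased.*

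*Proof.* The quantity $(1-x)^2-y$ is conserved in the first quadrant. So the first transition occurs at distance $1-a$ from the origin.

An execution that enters the first quadrant at $(1-a,0)$ does so with normal speed $2a$. It leaves at $(0,1-a^2)$ with normal speed $1$, less than one time unit later. Rotation and induction give the first claim.

For $p\le1/4$, the initial states with $0<x<1/2$ and $0<a<p$ have area $p/2$. Their outgoing speed at transition $N$ is below $2p^{2^{N-1}}$, and this speed bounds the clearance from above. Normalization changes only constant factors. Let $p\to0$. ∎

For $a=1/2$, the tenth transition has outgoing speed $2^{-511}$.

The second example shows that errors of doubly exponentially small size can change the reach set by a constant.

**Proposition 2.** *For each $k\ge1$ there are two planar slab automata with $N=4k+3$ that differ only in one entry of one vector $u_l$, by $2^{1-2^k}$. Both are DTLHA for every $x_0\in(0,1)\times(0,1/2)$. For each such $x_0$ and each $\epsilon<1/2$, they have no common bounded $\epsilon$-reach set.*

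*Proof.* Between the first slab and the last two, place $k$ blocks (C), one slab $[1;\rho]$, and $k$ blocks (R) with $p=0$. Each of the last $k$ blocks computes $c^{-1}(z)=\sqrt{2z+z^2}$. For $\rho=0$, the register therefore returns to its initial value, which is below $1/2$.

For $\rho=2^{1-2^k}$, (7) shows that the register leaves the middle slab between $2\cdot2^{-2^k}$ and $3\cdot2^{-2^k}$. On $(0,1]$ we have $\sqrt{2z}\le c^{-1}(z)\le\sqrt{3z}$. After $i$ further blocks the register thus lies between $2\cdot2^{-2^{k-i}}$ and $3\cdot2^{-2^{k-i}}$, and it ends in $[1,3/2]$.

The final state of the second automaton is therefore at distance at least $1/2$ from the reach set of the first. ∎

Hence any method that knows the coefficients only up to an error $\rho$ can require $\log(1/\rho)=2^{\Omega(N)}$, on a whole box of initial states.

## VII. Conclusion

For a random initial state, bounded $\epsilon$-reach set computation has the same complexity as unit-cost rational arithmetic. With high probability, polynomially many digits of the initial state determine the answer. The dynamics, however, may be needed to exponentially many digits. This gap arises because the transversality constant of a DTLHA may vary from one transition to another. With a given uniform constant, the problem takes polynomial time.

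Two questions remain. Our reduction from PosSLP uses unbounded dimension, and we do not know the exact complexity in a fixed dimension. We also have no running-time bound that covers every initial state of a DTLHA.
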